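# Approximate Maximum Likelihood Markov Networks of Unbounded Tree-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximum likelihood estimation over sparse Markov networks of unbounded tree-width. We prove that a network of bounded tree-width, found in polynomial time, attains a constant fraction of the gain in log likelihood of the best planar (or, more generally, minor-free) network, although the gain of a given planar graph is NP-hard to approximate. The potentials are unrestricted, and the data are arbitrary apart from a lower bound on single-variable frequencies. For bounded degree networks we need no assumption on the data, and for lattice-like networks of unknown structure we obtain an approximation scheme.

## 1 Introduction

Few methods for learning a Markov network carry a guarantee on arbitrary data. Chow and Liu [CL68] find a maximum likelihood tree. Srebro [Sre01] showed that the problem is NP-hard for tree-width $k\ge2$. With Karger [KS01], he gave an algorithm that attains a constant fraction of the optimal *gain*, that is, of the improvement in log likelihood over the fully independent model.

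In that guarantee, tree-width restricts both the model we output and the models we compete with. The first restriction makes the output usable. The second is needed only for the analysis, since on a triangulated graph the gain is a sum of clique weights. It excludes grids, planar networks and bounded degree networks, for which no such sum is available. Srebro remarked that evaluating the likelihood of such a graph might already be infeasible, and saw little hope that finding a good graph would be easier [Sre01, Section 2].

We show that the second restriction can be lifted. Call the data *balanced* if each outcome of each single variable has frequency bounded away from zero.

- On balanced data, a bounded tree-width network attains a constant fraction of the gain of any planar network. The same holds for any class that excludes a minor or a topological minor (Theorem 3).
- If the output may be a Bayesian network of bounded in-degree, this extends to every subgraph-closed class with linearly many edges, and to no other subgraph-closed class (Theorem 2 and Section 6.1).
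- For bounded degree, the data and the alphabets may be arbitrary. If the graphs are also planar, or are lattices, the fraction becomes $1-\varepsilon$ (Theorem 1).

Each of these gives a polynomial-time algorithm that does not know the competing graph (Theorem 5). In contrast, the gain of a *given* planar graph is NP-hard to approximate within $n^{1/6}$ (Theorem 4). For approximation, then, finding a good graph is easier than evaluating one, unless P = NP.

The main task is to bound the gain of a graph from above by local quantities. We do so by passing the data through one sweep of a resampling procedure that preserves all clique marginals.

Earlier guarantees concern other settings. Thin junction trees [NB04, CG07] and sparse networks [AKN06, Bre15, KM17] can be learned from data generated by, or close to, a model in the class, under non-degeneracy conditions. Domke [Dom15] maximizes the likelihood over rapidly mixing parameters. Johnson et al. [JOCN16] give a greedy heuristic for planar Ising models. Fitting the parameters of a general graph from its marginals is hard [BGS14, Mon15]. We know of no earlier constant factor guarantee for the classes above that allows both unrestricted potentials and data far from the class.

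As in [CL68, Sre01], the goal is a distribution of high likelihood. We do not assume that a true structure exists.

## 2 Sparse Networks and Their Gain

Let $P$ be a target distribution of $n$ finite variables $(X_v)_{v\in V}$, for example the empirical distribution of a sample. Let $\pi_v$ be the marginal of $X_v$, with outcomes of probability zero discarded, and let $U=\prod_v\pi_v$. Logarithms are natural.

A *clique* is any complete subgraph. A Markov network over $G$ is a distribution $M(x)=\prod_h\phi_h(x_h)$, with arbitrary non-negative factors on the cliques of $G$. The gain of any distribution $M$ is

$$\operatorname{gain}(M)=D(P\|U)-D(P\|M)=\mathbf E_P\log\frac{M(X)}{U(X)},$$

and $\operatorname{gain}(G)$ is the supremum over Markov networks over $G$.

Call a distribution $Q$ a *witness* for $G$ if it has the same marginal as $P$ on every clique of $G$. For a Markov network $M$ over $G$, the function $\log(M/U)$ is a sum of functions on cliques. Hence $\operatorname{gain}(M)=D(Q\|U)-D(Q\|M)$, and every witness gives an upper bound on the gain. By maximum entropy duality [CS04, Section 3], the best such bound is tight:

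$$\operatorname{gain}(G)=\min_{Q\text{ a witness}}D(Q\|U).\tag{1}$$

**Definition 1 (Degeneracy).** *Given an ordering of the vertices, the parents $\operatorname{pa}(v)$ of $v$ are its later neighbors, and its children $\operatorname{ch}(v)$ are its earlier neighbors. The ordering is $d$-degenerate if every vertex has at most $d$ parents, and a graph is $d$-degenerate if it has such an ordering. A graph $G$ is robustly $d$-degenerate if every graph that becomes a subgraph of $G$ after subdividing each edge at most once is $d$-degenerate.*

Planar graphs are robustly $5$-degenerate. Graphs of tree-width $d$, and graphs of maximum degree $d$, are robustly $d$-degenerate. So are the graphs that exclude a fixed minor or topological minor, for a suitable $d$ [Mad67]. We always take $d\ge1$.

**Definition 2 (Balance).** *The target is $p$-balanced if $\pi_v(x)\ge p$ for every variable $v$ and outcome $x$.*

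Balance concerns single variables only. Joint outcomes may be rare or impossible.

The local quantities we use are

$$a_v=I(X_v;X_{\operatorname{pa}(v)}),\qquad T(B)=D(P_B\|U_B).$$

The sum $\sum_v a_v$ is the gain of the Bayesian network $\prod_vP(x_v\mid x_{\operatorname{pa}(v)})$. The gain of a disjoint union of cliques $B_1,B_2,\dots$ is $\sum_iT(B_i)$. We write $\Pi_k$ for the largest gain of such a union with all $|B_i|\le k$. These graphs have tree-width and degree less than $k$.

## 3 Bounding the Gain by a Sweep

The target is itself a witness, but a poor one: an empirical distribution has very little entropy. We need to discard the dependencies of $P$ that the clique marginals do not force.

### 3.1 The sweep

Draw $X\sim P$ and visit the vertices in order. At $v$, use fresh randomness to replace $X_v$ by a value $X'_v$ drawn from a kernel $q_v(\cdot\mid X_{\operatorname{pa}(v)},X'_{\operatorname{ch}(v)})$. The kernel is *admissible* if the replacement leaves all clique marginals unchanged. Its *cost* is

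$$g_v=\mathbf E\,D\big(q_v(\cdot\mid X_{\operatorname{pa}(v)},X'_{\operatorname{ch}(v)})\,\big\|\,\pi_v\big).$$

This resembles a pass of the Gibbs sampler [GG84], with conditionals fitted as in pseudo-likelihood [Bes75]. Here each conditional is fitted to the partly resampled vector.

For every set $S$ of visited vertices,

$$\mathbf E\,D\big(\operatorname{law}(X'_S\mid X)\,\big\|\,U_S\big)\le\sum_{v\in S}g_v.\tag{2}$$

To see this, expand the left side by the chain rule in the order of the sweep. By convexity, the term of $v$ can only grow if we condition on all earlier resampled values, and it then equals $g_v$. By convexity again, (2) remains true if we condition on only part of $X$, or on nothing.

After a sweep with admissible kernels, the law of $X'$ is a witness. So (1) and (2) give

$$\operatorname{gain}(G)\le\sum_vg_v.\tag{3}$$

The exact conditional law of $X_v$ given $(X_{\operatorname{pa}(v)},X'_{\operatorname{ch}(v)})$ is always admissible. By (2), its cost is

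$$g_v=a_v+I(X_v;X'_{\operatorname{ch}(v)}\mid X_{\operatorname{pa}(v)})\le a_v+\sum_{u\in\operatorname{ch}(v)}g_u.\tag{4}$$

### 3.2 Bounded degree

Let $G$ have maximum degree at most $\Delta\ge1$. Let $N(v)$ be the set of neighbors of $v$, and put $b_v=I(X_v;X_{N(v)})$. Then $a_v\le b_v\le T(N(v)\cup\{v\})$. Each set $N(v)\cup\{v\}$ meets at most $\Delta^2$ others, so these sets split into $\Delta^2+1$ families of disjoint sets. Therefore

$$\sum_vb_v\le(\Delta+1)^2\,\Pi_{\Delta+1}.\tag{5}$$

Fix $S\subseteq V$. Color $S$ properly with $\Delta+1$ colors, and sweep only $S$, one color at a time, using exact conditionals. Each vertex is a child of at most $\Delta$ others. So by (4), each color multiplies the accumulated cost by at most $\Delta+1$ and adds at most its own $b_v$'s. Hence

$$\sum_{v\in S}g_v\le(\Delta+1)^\Delta\sum_{v\in S}b_v.$$

Next, redraw the components $B$ of $G-S$ independently, each from $\operatorname{law}(X_B\mid X'_{\partial B})$, where $\partial B\subseteq S$ is the set of neighbors of $B$. Every clique lies in $S$ or in one set $B\cup\partial B$, so the result $Q$ is a witness. Moreover,

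$$D(Q\|U)=D(\operatorname{law}(X'_S)\|U_S)+\sum_B\big(T(B)+I(X_B;X'_{\partial B})\big).$$

Apply (2) to $S$ and to each $\partial B$. A vertex belongs to at most $\Delta$ of the sets $\partial B$, so

$$\operatorname{gain}(G)\le\sum_BT(B)+(\Delta+1)^{\Delta+1}\sum_{v\in S}b_v.\tag{6}$$

With $S=V$, this and (5) give a constant factor. We can do better when a small set breaks the graph into small pieces.

**Definition 3 (Hyperfiniteness).** *A subgraph-closed class of graphs of bounded degree is hyperfinite if for every $\delta>0$ there is a $k$ such that, in every graph of the class, deleting at most a $\delta$ fraction of the vertices leaves components of size at most $k$.*

Examples are the bounded degree graphs that exclude a fixed minor [LT80, AST90], and the subgraphs of grids of any fixed dimension.

We need a set $S$ that is small with respect to the weights $b_v$. Such sets are known to exist [RWZ21], and we include a short argument using the shifting technique of [Bak94]. Put

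$$\tilde b_v=\sum_ub_u(2\Delta)^{-\operatorname{dist}(u,v)}.$$

Then $\tilde b_v\ge b_v$ and $\sum\tilde b_v\le2\sum b_v$, and the values at adjacent vertices differ by a factor of at most $2\Delta$. Put the vertices with $\tilde b_v=0$ in $S$, and give every other vertex the level $\lfloor\log_{2\Delta}\tilde b_v\rfloor$. Adjacent vertices differ by at most one level.

For an integer $r$, add to $S$ the residue class of levels modulo $r$ that has the least $\tilde b$-weight. Within each remaining component, the weights $\tilde b_v$ differ by a factor of at most $(2\Delta)^r$. Apply Definition 3 to each component with $\delta=(2\Delta)^{-r}/r$, and add the deleted vertices to $S$.

Each of the two steps takes at most a $1/r$ fraction of the $\tilde b$-weight. So $\sum_{v\in S}b_v\le(4/r)\sum_vb_v$, and the size of the components of $G-S$ is bounded in terms of $r$ and the class. Taking $r$ large in (5) and (6), we obtain:

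**Theorem 1.** *For every target, over any finite alphabets, every graph $G$ of maximum degree at most $\Delta$ satisfies*

$$\operatorname{gain}(G)\le(\Delta+1)^{\Delta+3}\,\Pi_{\Delta+1}.$$

*For every hyperfinite class and every $\varepsilon>0$ there is a $k$ such that $\operatorname{gain}(G)\le(1+\varepsilon)\Pi_k$ for every $G$ in the class and every target.*

## 4 Vertices of High Degree

In a $d$-degenerate ordering, (4) passes the cost of each vertex to as many as $d$ parents. The bound can then grow exponentially along chains of parents. We will replace (4) by an inequality in which the children's costs have an arbitrarily small coefficient.

The difficulty is that weak correlations can force strong dependence. If two children almost always agree, a small difference between their correlations with $v$ can determine $v$ whenever they disagree. More generally, a function of the children may nearly vanish under their actual law although it is large under $U$. We first show that, up to a constant factor, all such degeneracy is accounted for by a bounded number of coordinates.

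### 4.1 Polynomials under a change of measure

In this subsection $U$ is any finite product distribution whose single-coordinate probabilities are at least $p$, and $\|\cdot\|$ is the norm of $L^2(U)$. A function has *degree* at most $r$ if it is a sum of functions of at most $r$ coordinates. Its influences $\operatorname{Inf}_i(f)=\mathbf E_U\operatorname{Var}_{x_i}f$ then sum to at most $r\|f\|^2$.

We use three known facts. In the first two, $f$ has degree at most $r$, and the constants may depend on $r$ and $p$.

**(F1)** $\|f\|\le C\,\mathbf E_U|f|$ and $U(|f|\ge\frac12\mathbf E_U|f|)\ge c>0$. This follows from hypercontractivity and the Paley–Zygmund inequality [OD14, Chapter 10].

**(F2)** For every $\varepsilon>0$ there is a $\theta>0$ such that, if $f\ne0$ and all its influences are at most $\theta\|f\|^2$, then $U(|f|\le\theta\|f\|)\le\varepsilon$. This is the invariance principle [MOO10] combined with the Carbery–Wright inequality [CW01].

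**(F3)** $Q(A)\le(D(Q\|U)+\log2)/\log(1/U(A))$ for every distribution $Q$ and event $A$. This is the data processing inequality for the indicator of $A$.

The next lemma concerns a sequence of pairs $(Q,U)$, in any dimensions. We suppress the index of the sequence.

**Lemma 1.** *Fix $r$ and $p$, and suppose $D(Q\|U)=O(1)$. Along a subsequence there are a constant $\theta>0$ and events $A$, each depending on $O(1)$ coordinates, such that $Q(A)\to1$ and*

$$Q\big(A\cap\{|f|\ge\theta\|f\mathbf 1_A\|\}\big)\ge\theta$$

*for every $f$ of degree at most $r$.*

*Proof.* Let $D(Q\|U)\le\kappa$. For an assignment $b$ to a set $J$ of coordinates, write $f_b$ and $Q_b$ for the restricted function and the conditional law on the other coordinates.

*Step 1.* We claim that there are $L,\tau,\theta_0>0$, depending only on $\kappa,r,p$, with the following property. If $D(Q_J\|U_J)\le\tau$ for all $|J|\le L$, then

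$$Q(|f|\ge\theta_0\|f\|)\ge\theta_0\quad\text{for all }f\text{ of degree at most }r.\tag{7}$$

Let $\|f\|=1$. For any $J$, the function $b\mapsto\|f_b\|^2$ is non-negative, has mean one and has degree at most $2r$. By (F1) it is at least $1/2$ with $U$-probability at least $4c_0$, where $c_0>0$ depends only on $r$ and $p$. Use (F3) to choose $\varepsilon$ so that events of $U$-probability at most $\varepsilon$ have $Q$-probability at most $c_0$. Let $\theta_1$ be given by (F2) for this $\varepsilon$.

Take $J=\{i:\operatorname{Inf}_i(f)>\lambda\}$, so that $|J|\le L:=r/\lambda$. For $i\notin J$, the function $b\mapsto\operatorname{Inf}_i(f_b)$ is non-negative, has mean $\operatorname{Inf}_i(f)$ and has degree at most $2r$. By (F1),

$$\mathbf E_U\sum_{i\notin J}\operatorname{Inf}_i(f_b)^2\le C\sum_{i\notin J}\operatorname{Inf}_i(f)^2\le Cr\lambda.$$

Choose $\lambda$ so small that, with $U$-probability at least $1-c_0$, all influences of $f_b$ are at most $\theta_1/2$. Call $b$ *regular* if this holds and $\|f_b\|^2\ge1/2$.

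Regular assignments have $U$-probability at least $3c_0$. For small $\tau$, Pinsker's inequality shows that they have $Q$-probability at least $2c_0$. By (F2), the event that $b$ is regular and $|f|\le\theta_1/2$ has $U$-probability at most $\varepsilon$, and hence $Q$-probability at most $c_0$. This proves (7).

*Step 2.* There is an assignment $b^*$ to a bounded set of coordinates such that $Q(b^*)=\Omega(1)$ and $Q_{b^*}$ satisfies (7).

Indeed, suppose $D(Q_J\|U_J)>\tau$ for some $|J|\le L$. By the chain rule, the mean of $D(Q_b\|U)$ under $Q$ is less than $D(Q\|U)-\tau$. By Markov's inequality, some $b$ with $Q(b)\ge\tau p^L/(2\kappa)$ has $D(Q_b\|U)\le D(Q\|U)-\tau/2$. Condition on it and repeat. This stops within $2\kappa/\tau$ rounds, and Step 1 then applies.

*Step 3.* We prove the lemma by induction on $r$. For $r=0$, take $A$ to be the whole space.

For $r>0$, let $J$ be the set assigned by $b^*$. Along a subsequence, each assignment $b$ to $J$ has either $Q(b)\to0$ or $Q(b)=\Omega(1)$. Discard those of the first kind. For each remaining $b\ne b^*$ we have $D(Q_b\|U)=O(1)$. The induction hypothesis for degree $r-1$ gives events $A_b$ and a common constant $\theta'$. Let $A_{b^*}$ be the whole space, and put $A=\bigcup_b\{b\}\times A_b$. Then $Q(A)\to1$, and $A$ depends on $O(1)$ coordinates.

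Let $\|f\mathbf 1_A\|=1$, and let $\delta<1/2$ be a small constant. If $\|f_{b^*}\|\ge\delta$, the conclusion follows from (7) for $Q_{b^*}$.

Otherwise, some remaining $b\ne b^*$ has $\|f_b\mathbf 1_{A_b}\|\ge1$. The difference $e=f_b-f_{b^*}$ has degree at most $r-1$, because the terms of $f$ that avoid $J$ cancel. Also $\|e\mathbf 1_{A_b}\|\ge1/2$. So $|e|\ge\theta'/2$ on a subset of $A_b$ of $Q_b$-probability at least $\theta'$.

On the other hand, $U(|f_{b^*}|>\theta'/4)\le16\delta^2/\theta'^2$. By (F3), for small enough $\delta$ this event has $Q_b$-probability at most $\theta'/2$. Hence $|f|\ge\theta'/4$ on a subset of $A$ of $Q$-probability at least $Q(b)\theta'/2=\Omega(1)$. ∎

### 4.2 A cheaper kernel

**Lemma 2.** *For all $d$, $p$ and $\eta>0$ there is a $K$ with the following property. Consider a sweep along a $d$-degenerate ordering for a $p$-balanced target. Whatever admissible kernels were used before $v$, there is an admissible kernel at $v$ with*

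$$g_v\le K\Big(a_v+\sum_{u\in\operatorname{ch}(v)}a_u\Big)+\eta\sum_{u\in\operatorname{ch}(v)}g_u.$$

*Proof.* Write $Y=X_v$, $Z=X_{\operatorname{pa}(v)}$ and $W=X'_{\operatorname{ch}(v)}$. Put $a=a_v+\sum_{u\in\operatorname{ch}(v)}a_u$ and $s=\sum_{u\in\operatorname{ch}(v)}g_u$. By (2),

$$\mathbf E\,D\big(\operatorname{law}(W\mid Y,Z)\,\big\|\,U_{\operatorname{ch}(v)}\big)\le s.\tag{8}$$

Let $\mathcal F$ be the space of functions $F(y,z,w)$ that are sums of functions on cliques containing $v$ and have $\pi_v$-mean zero in $y$. A kernel is admissible exactly when it preserves the expectation of every $F\in\mathcal F$.

The kernels form a compact convex set, and the cost is convex and continuous. By the minimax theorem, the least cost of an admissible kernel is

$$g=\sup_{F\in\mathcal F}\mathbf E\big[F(Y,Z,W)-\Lambda_F(Z,W)\big],\qquad \Lambda_F(z,w)=\log\sum_y\pi_v(y)e^{F(y,z,w)}.\tag{9}$$

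Everywhere, $F-\Lambda_F\le\log(1/p)$. In particular $g\le\log(1/p)$.

*Three estimates.* The constants in these estimates depend only on $d$ and $p$. Let $F_z=F(\cdot,z,\cdot)$, with its norm taken under $U$, and let $\psi(t)=\min(t,t^2)$.

The first estimate is

$$\Lambda_F(z,w)\ge c\,\psi\big(\max_y|F(y,z,w)|\big).\tag{10}$$

If the maximum is $t$, then some value of $F$ is at least $pt$, since the mean is zero. Hence $e^{\Lambda_F}\ge1+p(e^{pt}-1-pt)$, which gives (10).

For the other two, choose for each variable $u$ an orthonormal basis of $L^2(\pi_u)$ that contains the constant function. Its elements are bounded by $p^{-1/2}$. In the product basis,

$$F(y,z,w)=\sum_\alpha\hat F_\alpha(z)\chi_\alpha(y,w),$$

where the support of each $\alpha$ is a clique containing $v$. Call the earliest vertex $u$ of this support the *owner* of $\alpha$. Every other variable on which $\hat F_\alpha\chi_\alpha$ depends is a parent of $u$. A vertex owns at most $p^{-(d+1)}$ indices.

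The term $\hat F_\alpha\chi_\alpha$ is a sum of functions on cliques, so its expectation can be computed under $P$. Condition on $X_{\operatorname{pa}(u)}$. By Pinsker's inequality, the conditional mean of the basis function at $u$ has second moment at most $2a_u/p$. The expectation of the term is therefore at most $C(a_u\,\mathbf E\hat F_\alpha(Z)^2)^{1/2}$ in absolute value. Summing, by Cauchy–Schwarz,

$$|\mathbf EF|\le C\sqrt a\,\big(\mathbf E\|F_Z\|^2\big)^{1/2}.\tag{11}$$

Next fix $y$ and $z$, draw $w$ from $U$, and reveal the children from last to first. The terms owned by a child $u$ form a martingale difference. It is bounded by $C(\sum\hat F_\alpha(z)^2)^{1/2}$, with the sum taken over the indices that $u$ owns. The terms owned by $v$ contribute a constant of size at most $C\|F_z\|$. So Azuma's inequality gives $\mathbf E_U\exp(F^2/(C\|F_z\|^2))\le2$.

Now use $\mathbf E_Qf\le D(Q\|U)+\log\mathbf E_Ue^f$ with $Q=\operatorname{law}(W\mid y,z)$, and average over $y$. By (8),

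$$\mathbf E\big[F^2\mathbf 1_{Z=z}\big]\le C\|F_z\|^2\,(s+P(z)).\tag{12}$$

*A sequence of counterexamples.* Suppose that no $K$ works. Then there is a sequence of instances with $g>0$, $a=o(g)$ and $s=O(g)$. We will show that $g=o(g)$. From here on, constants may depend on the sequence, but all estimates are uniform over $F\in\mathcal F$.

Along a subsequence, the number of parents and their alphabets are fixed, and each value $z$ is of one of three kinds:

- *negligible*, if $P(z)=o(g)$;
- *critical*, if $P(z)=\Theta(g)$;
- *common*, if $P(z)/g\to\infty$.

Since $g$ is bounded, some value is not negligible.

Let $Q_z=\operatorname{law}(W\mid Z=z)$. By (8), $D(Q_z\|U)\le s/P(z)$. For critical $z$ this is $O(1)$, and we let $A_z$ be the event given by Lemma 1 with $r=d$. For common $z$ it is $o(1)$. Then (F1) and Pinsker's inequality give the conclusion of Lemma 1 with $A_z$ equal to the whole space.

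Let $\mathcal A$ be the event that $Z$ is not negligible and $W\in A_Z$. Its complement has probability $o(g)$, and so contributes at most $o(g)$ to (9). For non-negligible $z$, put

$$\nu_z=\|F_z\mathbf 1_{A_z}\|,\qquad\nu=\max_z\nu_z,\qquad R^2=\sum_zP(z)\nu_z^2.$$

All these $z$ have $P(z)=\Omega(g)$, so $g\nu^2=O(R^2)$.

For each such $z$, some $y$ has $\|F(y,z,\cdot)\mathbf 1_{A_z}\|\ge\nu_z$, and the function $F(y,z,\cdot)$ has degree at most $d$. So Lemma 1 and (10) give a constant $c_1>0$ with

$$\mathbf E[\Lambda_F\mathbf 1_{\mathcal A}]\ge c_1\sum_zP(z)\psi(\nu_z).\tag{13}$$

*Changing $F$ outside $\mathcal A$.* We claim that there is an $F'\in\mathcal F$ that equals $F$ on $\mathcal A$ and has $\|F'_z\|=O(\nu)$ for every $z$.

Let $J$ be a bounded set of children that determines all the events $A_z$. Expand $F$ only in $y$ and in the children outside $J$:

$$F=\sum_\beta f_\beta(z,w_J)\chi_\beta.$$

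Here each support $\operatorname{supp}\beta$ is a clique containing $v$. Membership in $\mathcal F$ means exactly that each $f_\beta$ lies in a certain space $L_\beta$. This space consists of the sums of functions on those sets $h\subseteq\operatorname{pa}(v)\cup J$ for which $h\cup\operatorname{supp}\beta$ is a clique.

The set $\operatorname{pa}(v)\cup J$ and its alphabets have bounded size. So, up to renaming, there are finitely many possible pairs $(L_\beta,\mathcal A)$. For each pair, restriction from $L_\beta$ to $\mathcal A$ has a linear right inverse on its image. Thus some $f'_\beta\in L_\beta$ agrees with $f_\beta$ on $\mathcal A$ and has $\max|f'_\beta|=O(\max_{\mathcal A}|f_\beta|)$.

Put $F'=\sum_\beta f'_\beta\chi_\beta$. Every value of $w_J$ has $U$-probability at least $p^{|J|}$, so orthonormality gives $\sum_\beta\max_{\mathcal A}f_\beta^2=O(\nu^2)$. The claim follows.

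*The contradiction.* For common $z$ we have $F'_z=F_z$. For every other $z$ we have $P(z)\|F'_z\|^2=O(g\nu^2)=O(R^2)$. So (11) gives

$$|\mathbf EF'|=O(\sqrt a\,R)=o(\sqrt g)\,R.$$

The complement of $\mathcal A$ involves only values $z$ with $P(z)=O(g)$. By (12) and Cauchy–Schwarz,

$$\big|\mathbf E[F'\mathbf 1_{\mathcal A^c}]\big|\le\big(o(g)\cdot O(g\nu^2)\big)^{1/2}=o(\sqrt g)\,R.$$

Hence $\mathbf E[F\mathbf 1_{\mathcal A}]=\mathbf E[F'\mathbf 1_{\mathcal A}]\le\delta\sqrt g\,R$, for some $\delta\to0$ that does not depend on $F$. Together with (13), this gives

$$\mathbf E[F-\Lambda_F]\le o(g)+\sum_z\Big(\delta\sqrt{gP(z)}\,\nu_z-c_1P(z)\psi(\nu_z)\Big),$$

where the sum is over the non-negligible $z$.

Since $P(z)=\Omega(g)$, eventually $\delta\sqrt{gP(z)}\le c_1P(z)$. A summand with $\nu_z\ge1$ is then non-positive. A summand with $\nu_z<1$ is a quadratic in $\nu_z$, and is at most $\delta^2g/(4c_1)$. There are boundedly many summands, so (9) gives $g=o(g)$, a contradiction. ∎

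### 4.3 The resulting bound

Run the sweep with the kernels of Lemma 2, taking $\eta=1/(2d)$. Each vertex is a child of at most $d$ others, so

$$\sum_vg_v\le K(d+1)\sum_va_v+\tfrac12\sum_vg_v.$$

With (3), this proves:

**Theorem 2.** *For all $d$ and $p>0$ there is a constant $C(d,p)$ such that, for every $p$-balanced target and every $d$-degenerate ordering of a graph $G$,*

$$\operatorname{gain}(G)\le C(d,p)\sum_vI(X_v;X_{\operatorname{pa}(v)}).$$

So orienting a sparse Markov network along such an ordering, and fitting it as a Bayesian network, loses only a constant factor of the gain.

## 5 The Reduction to Bounded Tree-Width

The Bayesian network of Theorem 2 may still have large tree-width. Suppose now that $G$ is robustly $d$-degenerate. Let $G^+$ be obtained from $G$ by joining every two parents of a common child, so that each family $\{v\}\cup\operatorname{pa}(v)$ is a clique of $G^+$.

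We first check that $G^+$ is sparse. Consider its edges inside a vertex set $S$.

- At most $d|S|$ of them belong to $G$.
- At most $d^2|S|$ of them join two parents of a vertex of $S$.
- Each remaining edge has a common child outside $S$, and one child serves at most $d^2$ edges. So at least a $1/d^2$ fraction of these edges can be given distinct children. The chosen edges form a graph whose subdivision lies in $G$, so there are at most $d|S|$ of them.

Altogether there are at most $3d^3|S|$ edges. Thus $G^+$ has a $d'$-degenerate ordering with $d'=6d^3$.

We now select a random windmill structure, following [KS01]. Independently, give each vertex a uniform level in $\{0,\dots,d\}$ and a pointer to a uniform later neighbor in this ordering of $G^+$, if it has one. Keep the pointers that lead exactly one level down. Let $H$ join each vertex to all vertices it can reach along kept pointers. Then $H$ is triangulated and has tree-width at most $d$.

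List a family from last to first in the ordering of $G^+$, as $u_0,\dots,u_j$. It is a clique of $H$ whenever each $u_i$ has level $i$ and, for $i\ge1$, points to $u_{i-1}$. This has probability at least $\rho=((d+1)d')^{-(d+1)}$.

Give $v$ the factor $P(x_v\mid x_{\operatorname{pa}(v)})$ if its family is a clique of $H$, and the factor $\pi_v(x_v)$ otherwise. The product is a Markov network over $H$, and its expected gain is at least $\rho\sum_va_v$. By Theorem 2:

**Theorem 3.** *For all $d$ and $p>0$ there is a constant $C'(d,p)$ such that, for every $p$-balanced target and every robustly $d$-degenerate graph $G$, some graph $H$ of tree-width at most $d$ satisfies*

$$\operatorname{gain}(G)\le C'(d,p)\operatorname{gain}(H).$$

*In particular, this holds for all planar graphs with $d=5$.*

## 6 Limits and Hardness

### 6.1 Sparsity and hyperfiniteness are necessary

We use the weakly biased distributions of [Sre01, Section 6]. Fix a graph $G$, and on $\{\pm1\}^n$ take

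$$P(x)=2^{-n}\Big(1+\beta\sum_{uv\in E(G)}x_ux_v\Big).$$

For small $\beta$ this is a $\frac12$-balanced distribution. As $\beta\to0$, every graph $H$ has

$$\operatorname{gain}(H)=\tfrac12\beta^2\,|E(G)\cap E(H)|+O(\beta^3).$$

For the upper bound, restricting the sum to $E(G)\cap E(H)$ gives a witness for $H$. For the lower bound, use the Ising model with coupling $\beta$ on these edges. The same expansion gives $I(X_v;X_S)=\frac12\beta^2|N(v)\cap S|+O(\beta^3)$.

So a network of tree-width $k$, or a Bayesian network of in-degree $k$, attains at most a fraction $kn/|E(G)|+o(1)$ of $\operatorname{gain}(G)$. A subgraph-closed class of unbounded degeneracy has $|E(G)|/n$ unbounded, so Theorem 2 extends to no such class.

Similarly, attaining a $1-\varepsilon$ fraction with tree-width $k$ requires $G$ to have a subgraph of tree-width at most $k$ with a $1-\varepsilon$ fraction of its edges. Delete one endpoint of each missing edge, and then split the rest repeatedly by balanced separators of size at most $k+1$. For bounded degree, this leaves components of bounded size after deleting $O(\varepsilon n)$ vertices. Thus, among subgraph-closed classes of bounded degree, bounded tree-width attains every fraction below one *exactly* for the hyperfinite classes.

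### 6.2 Evaluating a given graph

Take a 3-CNF formula $\varphi$, and add one new variable $t$ to every clause. The standard reduction to 3-coloring gives a graph whose proper colorings encode exactly the satisfying assignments of the new formula. Let $u$ be the vertex of $t$, and let $u'$ be the vertex whose color means "true".

Setting $t$ to true gives a known coloring $\gamma$ with $\gamma_u=\gamma_{u'}$. A proper coloring in which $u$ and $u'$ differ exists if and only if $\varphi$ is satisfiable.

Draw the graph together with an uncrossed curve from $u$ to $u'$, and replace the crossings by the gadgets of [GJS76]. This gives a planar graph $G_0$, on $m$ vertices, with the same two properties. Along the curve, add $m^5$ new vertices, each adjacent to $u$ and $u'$. The resulting graph $G$ is planar.

Put $\varepsilon=m^{-2}$, and define $P$ as follows.

- With probability $1-\varepsilon$, color $G_0$ by $\gamma$, and give all new vertices one common uniform color.
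- With probability $\varepsilon$, color $G_0$ by $\gamma$ with the color of $u$ changed, and give all new vertices the new color of $u$.

In both cases, then apply a uniform permutation of the three colors. This is the empirical distribution of a sample of size $18m^2$, and it is $\frac13$-balanced.

Suppose $\varphi$ is satisfiable. In the first case, replace $\gamma$ by a proper coloring in which $u$ and $u'$ differ. After the random permutation, all proper colorings have the same clique marginals. Now $u$ and $u'$ always differ. Let each new vertex, independently, copy $u$ with probability $\varepsilon$ and be uniform otherwise. This is a witness, and each new vertex contributes at most $2\varepsilon^2$ to its divergence from $U$. So

$$\operatorname{gain}(G)\le m\log3+2m^5\varepsilon^2\le4m.$$

Suppose $\varphi$ is unsatisfiable, and let $Q$ be any witness. Within $G_0$, only the edges at $u$ can be monochromatic, each with probability at most $\varepsilon$. Hence $Q(X_u\ne X_{u'})\le m\varepsilon$. For a new vertex $y$, the edge marginals give

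$$Q(X_y=X_u)-Q(X_y=X_{u'})=\varepsilon.$$

Only outcomes with $X_u\ne X_{u'}$ contribute to this difference. Condition on $(X_u,X_{u'})$ and apply Pinsker's inequality and Cauchy–Schwarz. This gives $\varepsilon^2\le2m\varepsilon\,I_Q(X_y;X_u,X_{u'})$. By subadditivity of entropy,

$$D(Q\|U)\ge\sum_yI_Q(X_y;X_u,X_{u'})\ge m^5\cdot\frac{\varepsilon}{2m}=\frac{m^2}2.$$

By (1), the gains in the two cases differ by a factor of at least $m/8$, while $n=m^5+m$.

**Theorem 4.** *Given a planar graph $G$ on $n$ ternary variables and a $\frac13$-balanced sample, it is NP-hard to approximate $\operatorname{gain}(G)$ within a factor of $n^{1/6}$.*

This is consistent with Theorem 3, because $H$ need not be a subgraph of $G$. In this example, a narrow network can simply join $u$ to $u'$.

## 7 Approximation Algorithms

The bounds of Theorems 1–3 involve only marginals of bounded size. We can therefore optimize them without knowing $G$, and without computing a partition function.

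For Theorem 3 we use the algorithm of [KS01, Sre01]. For fixed $d$, it finds in polynomial time a network of tree-width at most $d$ whose gain is at least $1/(8^dd!(d+1)!)$ times the best gain at that width.

For Theorem 2, find for each $v$ a set $S_v$ of at most $d$ other variables that maximizes $I(X_v;X_{S_v})$. Order the variables at random, and give $v$ the parents $S_v$ if they all come after it. This keeps each term with probability at least $1/(d+1)$. The order can be chosen deterministically by conditional expectations (cf. [Zie08]).

For the first part of Theorem 1, greedily choose disjoint sets of size at most $\Delta+1$, in decreasing order of $T$. Every set of an optimal packing meets a chosen set of at least its weight, and a chosen set meets at most $\Delta+1$ optimal sets. The gain is therefore at least $\Pi_{\Delta+1}/(\Delta+1)$.

For the second part of Theorem 1, fix *any* order, and give each variable its most informative set of at most $k-1$ later variables. By the chain rule, $T(B)$ is the sum, over $v\in B$, of the information between $X_v$ and the later members of $B$. So this Bayesian network has gain at least $\Pi_k$.

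**Theorem 5.** *Fix the parameters and the class in any row of the table. There is a polynomial-time algorithm that, given a sample, outputs a model whose gain is at least the stated fraction of $\max_G\operatorname{gain}(G)$, where $G$ ranges over all graphs of the class on the $n$ variables.*

| Class of graphs | Sample | Output | Fraction |
|---|---|---|---|
| Robustly $d$-degenerate (includes planar and minor-free) | $p$-balanced | Markov network of tree-width at most $d$ | $c(d,p)>0$ |
| $d$-degenerate | $p$-balanced | Bayesian network of in-degree at most $d$ | $c'(d,p)>0$ |
| Degree at most $\Delta$ | arbitrary | Markov network of degree and tree-width at most $\Delta$ | $(\Delta+1)^{-(\Delta+4)}$ |
| Hyperfinite (includes lattices and bounded degree planar) | arbitrary | Bayesian network of bounded in-degree | $1-\varepsilon$ |

In the first and third rows, the output itself belongs to the stated class. These are thus constant factor approximation algorithms, in the usual sense, for maximum likelihood over robustly degenerate graphs and over bounded degree graphs.

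## 8 Discussion

We bounded the gain of sparse, non-triangulated Markov networks by local information quantities. As a result, the algorithm of [KS01] competes with a much larger class than the one it searches. This class includes networks with hard constraints, and networks whose gain is itself NP-hard to approximate.

Several questions remain open. The constant in Lemma 2 comes from a compactness argument, and we give no explicit bound on it. We also do not know whether balance can be replaced by a bound on the alphabet size. Our proof uses balance for anti-concentration, and variables with rare outcomes would need a different argument.

The fraction $1-\varepsilon$ is proved only for bounded degree, and it would be interesting to extend it to all planar graphs on balanced data. Finally, for a constant fraction at bounded tree-width, bounded degeneracy is necessary and robust degeneracy is sufficient. The two conditions agree on classes closed under topological minors, but we do not know the exact condition in general.
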